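# The optimal cost of non-intrusive rare event simulation for an imperfectly observed random walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal potential functions of the interacting particle system (IPS) method involve conditional expectations that the user does not know. We determine how much of their efficiency an adaptive algorithm can recover, for the probability that a random walk of $n$ steps exceeds $\alpha n$, with $\alpha>0$ fixed and $n$ large. The increments are independent and centered, with unknown densities within a factor two of the standard normal density. The simulator can be restarted, with fresh randomness, from any stored state. It shows the position at time $k$ with an independent Gaussian error of known standard deviation $b_k\in[0,\infty]$, where $b_n=0$. For every such profile, the minimal number of simulated steps that gives relative error $\varepsilon\le 1/2$ with probability $1-\delta\ge 7/8$ is, up to constants depending only on $\alpha$,
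$$
\Big(\sum_{k=1}^n\ \min_{k\le j\le n}(1+j-k+b_j)\Big)^2\ \frac{\log(1/\delta)}{\varepsilon^2}.
$$
The lower bound holds for all adaptive algorithms, biased or not. It is attained by an IPS method with look-ahead. The cost ranges from order $n^2$, when positions are read exactly, to order $n^4$, when only the final output is read.

**Keywords.** Rare event simulation; interacting particle system; reaction coordinate; minimax lower bound.

## 1 Introduction

Rare events of a Markov system are out of reach of direct simulation, and importance sampling is not available when the numerical code cannot be modified. Non-intrusive methods only require that the code can be stopped, copied and restarted. The IPS method [3] is a standard example: it copies or kills trajectories according to potential functions $G_k$.

Let $\mathbf Z_k=(Z_0,\dots,Z_k)$ be the trajectory of a Markov chain, let $p=\mathbb E[h(\mathbf Z_n)]$ be the quantity of interest, and let $h_k=\mathbb E[h(\mathbf Z_n)\mid \mathbf Z_k]$. Chraibi, Dutfoy, Galtier and Garnier [2] proved that the asymptotic variance of the IPS estimator is minimal when
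$$
\prod_{s\le k}G_s\ \propto\ \mathbb E[h_{k+1}^2\mid \mathbf Z_k]^{1/2}.
$$
They note that the functions $h_k$ are seldom known, and they suggest obtaining them from an adaptive algorithm or from a low-fidelity code.

A user typically lacks both the law of the dynamics and an accurate reaction coordinate, that is, a number that tells how far a state has advanced towards the event. Several remedies are in use. Particles can be scored by pilot runs [11] or by the mean of an ensemble of forecasts [9]. Runs with a large output can be restarted from an earlier time [6]. These remedies consume simulation time, and we ask how much of that time is unavoidable.

The lower bounds that we know of address other questions. The bound of [2] concerns the IPS method with known $h_k$. Webber, Aristoff and Simpson [15] found the minimal asymptotic variance of weighted ensemble, again with full knowledge of the model. For sampling with an approximate value function, Golowich et al. [7] showed that particle filters without look-ahead need $\Omega(\log n/\log\log n)$ particles, and Zhu and Lu [16] gave worst-case bounds that are exponential in $n$ for a fixed Bellman error.

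In this paper we answer the question, up to constant factors, for a class of random walks containing the first example of [2], in the large deviation regime. The quality of the reaction coordinate is described by an arbitrary sequence of noise levels, to which we associate look-ahead horizons $\ell_k$. The optimal cost is proportional to $(\sum_k\ell_k)^2$. Our main contribution is the lower bound, which covers every way of choosing the restarts and of processing their results. It implies that the cost obtained with exact positions can be recovered if and only if the mean horizon is bounded.

Section 2 describes the model and the IPS method. Section 3 states and proves the result. Section 4 gives three examples, and Section 5 discusses the scope of the result.

We write $\gamma$ for the standard normal law, $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line.

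## 2 Non-intrusive algorithms and the IPS method

### 2.1 The model

Let $Z_0=0$ and $Z_k=X_1+\dots+X_k$, where the $X_k$ are independent with laws $\mu_k$. We denote by $\mathcal W$ the class of walks such that every $\mu_k$ is centered and
$$
1/2\le d\mu_k/d\gamma\le 2 .
$$
We want to estimate $p=\mathbb P(Z_n\ge\alpha n)$, so $h=\mathbf 1\{Z_n\ge \alpha n\}$.

A *profile* is a sequence $b_1,\dots,b_n\in[0,\infty]$ with $b_n=0$. An algorithm knows $n$, $\alpha$ and the profile, and starts with the state at time $0$. In one *call* it designates a stored state at some time $k-1<n$. The simulator adds a fresh increment of law $\mu_k$, stores the new state, and displays the *reading*
$$
Z_k+b_k\xi ,
$$
where $\xi$ is a fresh standard normal variable. Each state is read once, and nothing is displayed if $b_k=\infty$. A stored state can be restarted any number of times. The choice of each call, and the final estimate $\hat p$, are arbitrary measurable functions of the previous readings and of independent randomness.

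Let $B^*(\varepsilon,\delta)$ be the smallest $B$ for which some algorithm making at most $B$ calls satisfies
$$
\mathbb P(|\hat p-p|\le\varepsilon p)\ge1-\delta\qquad\text{for every walk in }\mathcal W .
$$
The *horizons* of the profile and their sum are
$$
\ell_k=\min_{k\le j\le n}(1+j-k+b_j),\qquad L=\sum_{k=1}^n\ell_k .
$$
We set $\ell_{n+1}=1$. Note that $1\le\ell_k\le n-k+1$ and $\ell_k\le\ell_{k+1}+1$ for $k\le n$.

### 2.2 The IPS algorithm and its estimator

In this subsection $(\mathbf Z_k)$ is any Markov chain of trajectories with a deterministic start and kernels $M_k$, and $h\ge 0$. We describe the potentials through positive functions $\psi_k(\mathbf Z_k)$, with $G_k=\psi_k/\psi_{k-1}$, and we let the sample size $N_k$ depend on $k$.

Set $\Gamma_0=\delta_{\mathbf Z_0}$. For $k=1,\dots,n$ perform the following steps.

1. *Selection.* Draw $N_k$ independent trajectories from the probability measure $\psi_{k-1}\Gamma_{k-1}/\Gamma_{k-1}(\psi_{k-1})$.
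2. *Propagation.* Extend them independently with $M_k$. Let $\Gamma_k$ give to each new trajectory the mass $\Gamma_{k-1}(\psi_{k-1})/(N_k\psi_{k-1})$, where the denominator is evaluated at its parent.

The estimator is $\hat p=\Gamma_n(h)$. For constant $N_k$ it is the estimator of [2]. It is unchanged if a function $\psi_k$ is multiplied by a constant. The next lemma follows from the second moment expansion of Cérou, Del Moral and Guyader [1], whose derivation we recall.

**Lemma 1.** *The estimator $\hat p$ is unbiased. Suppose that functions $H_k\ge h_k$ of $\mathbf Z_k$ and numbers $\kappa_t$ satisfy*
$$
\mathbb E[\psi_{t-1}\mid\mathbf Z_s]\ \mathbb E[H_t^2/\psi_{t-1}\mid\mathbf Z_s]\le \kappa_tH_s^2,\qquad 0\le s<t\le n. \tag{1}
$$
*Then $\operatorname{Var}\hat p\le H_0^2\big(\exp(\sum_t\kappa_t/N_t)-1\big)$.*

*Proof.* Given the past, the new particles are independent and identically distributed. For $f,g\ge0$, the conditional mean of $\Gamma_k(f)$ is therefore $\Gamma_{k-1}(M_kf)$, which gives unbiasedness. The conditional mean of $\Gamma_k(f)\Gamma_k(g)$ is at most
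$$
\Gamma_{k-1}(M_kf)\,\Gamma_{k-1}(M_kg)+\frac1{N_k}\,\Gamma_{k-1}(\psi_{k-1})\,\Gamma_{k-1}\big(M_k(fg)/\psi_{k-1}\big).
$$
Both terms are again products of two integrals. Iterating from $f=g=h$, with $t_0=0$, we get
$$
\mathbb E[\hat p^2]\le p^2+\sum_{r\ge1}\ \sum_{1\le t_1<\dots<t_r\le n}\mathbb E\Big[h_{t_r}^2\prod_{j=1}^r\frac{\mathbb E[\psi_{t_j-1}\mid\mathbf Z_{t_{j-1}}]}{N_{t_j}\,\psi_{t_j-1}}\Big].
$$
Applying (1) for $j=r,\dots,1$ bounds each term by $H_0^2\prod_j\kappa_{t_j}/N_{t_j}$. These bounds sum to $H_0^2(\prod_t(1+\kappa_t/N_t)-1)$. ∎

## 3 The optimal cost

**Theorem 2.** *For every $\alpha>0$ there are $c$, $C$ and $n_0$ such that, for all $n\ge n_0$, all profiles, all $\varepsilon\in(0,1/2]$ and all $\delta\in(0,1/8]$,*
$$
c\,\frac{L^2}{\varepsilon^2}\log\frac1\delta\ \le\ B^*(\varepsilon,\delta)\ \le\ C\,\frac{L^2}{\varepsilon^2}\log\frac1\delta .
$$
*The lower bound holds even if the algorithm is told that the walk is one of two given walks, one of which is Gaussian. The upper bound is attained by a median of independent unbiased IPS estimators.*

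The formula can be guessed by a heuristic argument. Locating a state at time $k$ to within $O(1)$, by running it forward several times, costs about $\ell_k^2$ calls. With $N_k$ located particles at time $k$, the relative variance is about $\sum_k1/N_k$. The minimum of $\sum_kN_k\ell_k^2$ under the constraint $\sum_k1/N_k=\varepsilon^2$ is $L^2/\varepsilon^2$.

This argument is not a lower bound. One reading carries information on all the increments that precede it, and an algorithm can concentrate on the states that look interesting. We show in Section 3.1 that neither effect helps. The upper bound is proved in Section 3.2.

### 3.1 Proof of the lower bound

We may assume that the algorithm makes exactly $B$ calls. We may also replace $b_k$ by $\min(b_k,n)$: the horizons do not change, and the algorithm can add the missing noise itself.

The calls form a tree $T$ growing from the initial state. We write $|v|$ for the time of a call $v$, and $w\preceq v$ if $w$ is $v$ or an ancestor of $v$. The reading of $v$ is
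$$
\sum_{w\preceq v}X_w+b_{|v|}\xi_v ,
$$
a linear form in the vector $\Xi$ of all increments and noises. These forms are linearly independent, since each contains an increment absent from the earlier ones. Let $\Pi$ be the orthogonal projection onto their span, and let $\lambda_v\in[0,1]$ be its diagonal entry at the coordinate $X_v$. For the Gaussian walk, $1-\lambda_v$ is the variance of $X_v$ given all the readings.

The combination of the readings with coefficients $(a_v)$ has coefficient $\phi(w)=\sum_{v\succeq w}a_v$ on $X_w$. Hence
$$
\lambda_v=\max_{a\ne0}\frac{\phi(v)^2}{\mathcal E(a)},\qquad \mathcal E(a)=\sum_{w\in T}\big(\phi(w)^2+b_{|w|}^2a_w^2\big). \tag{2}
$$
Our first lemma is deterministic. It says that no tree measures many increments accurately. We view $\phi$ as a flow of energy $\mathcal E$, and inequality (3) below is a variant of the Nash-Williams inequality [12].

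**Lemma 3.** *Let $r\ge1$ be an integer, and suppose that $b_j\ge r$ for $t\le j<t+3r$. Let $B'$ be the number of calls at these times. Then*
$$
\sum_{t\le|v|<t+r}\lambda_v^3\le240\,B'/r^2 .
$$

*Proof.* Choose a time $j^*\in[t+2r,t+3r)$ with at most $B'/r$ calls, and let $U=\{w:t\le|w|\le j^*\}$. Give weight $1/r$ to the calls at time $j^*$ and weight $1/r^2$ to the other calls in $U$. Let $W(A)$ be the weight of a set $A$, so that $W(U)\le2B'/r^2$. Put $U_v=\{w\in U:w\succeq v\}$ and $W(v)=W(U_v)$.

Define $\bar a_w=\phi(w)$ if $|w|=j^*$ and $\bar a_w=a_w$ otherwise. Then $\phi(v)=\sum_{U_v}\bar a_w$ for $v\in U$. Let $A$ be either $U_v$ or $U_{v'}\setminus U_v$, where $v'\preceq v$ have times in $[t,t+r)$. We claim that
$$
\Big(\sum_{w\in A}\bar a_w\Big)^2\le W(A)\,\mathcal E(a). \tag{3}
$$
For $j\in[t+r,t+2r)$, let $A_j$ be the set of calls of $A$ at time $j$ that have a descendant at time $j^*$. The sets $U_w$, $w\in A_j$, are disjoint subsets of $A$, and they cover its calls at time $j^*$. Therefore
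$$
\Big|\sum_{w\in A}\bar a_w\Big|\le\sum_{w\in A_j}|\phi(w)|+\sum_{w\in A,\ |w|<j^*}|a_w| .
$$
Average this over the $r$ values of $j$ and apply the Cauchy–Schwarz inequality. Since $|A_j|$ is at most the number of calls of $A$ at time $j^*$, and $b_{|w|}\ge r$, we get (3).

Now fix $\lambda\in(0,1]$, and put $q=\lceil4/\lambda\rceil\le5/\lambda$ and $s=\lambda/4$. Call $v$ *marked* if $t\le|v|<t+r$ and $\lambda_v\ge\lambda$. For a marked $v$, (2) gives coefficients with $\phi(v)=1$ and $\mathcal E\le1/\lambda$. By (3), $W(v)\ge\lambda\ge s$.

If moreover $|v|\ge t+q$, then one of the $q$ nearest strict ancestors $v'$ of $v$ has $|\phi(v')|\le1/2$, since otherwise $\mathcal E>q/4\ge 1/\lambda$. By (3), $W(v')-W(v)\ge s$. Writing $v^-$ for the $q$-th ancestor of $v$, we obtain
$$
W(v^-)-W(v)\ge s. \tag{4}
$$

Consider the forest on $U$ in which the parent of $v$ is $v^-$. Its roots are the calls of $U$ with $|v|<t+q$. We show by induction from the leaves that a vertex $v$ with $W(v)\ge s$ has at most $2W(v)/s-2$ marked strict descendants in this forest. Only the children of weight at least $s$ contribute, and their weights sum to at most $W(v)$. Each such child $w$ contributes at most $2W(w)/s-1$, itself included.

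- If there is no such child, or if there are at least two, the bound follows.
- If there is exactly one and it is not marked, it contributes at most $2W(w)/s-2$.
- If there is exactly one and it is marked, (4) gives $2W(w)/s-1\le2W(v)/s-3$.

The roots occupy at most $q$ times, so their values of $W$ sum to at most $qW(U)$. The number of marked calls is thus at most
$$
2qW(U)/s\le80B'/(r\lambda)^2 .
$$
Integrating against $3\lambda^2\,d\lambda$ on $(0,1]$ completes the proof. ∎

The second lemma deals with adaptivity. We use the inequalities of Talagrand [13] and Gross [8]: if $\pi_0$ is a standard Gaussian law on an affine subspace and $\pi_1=e^{\varphi}\pi_0$ is a probability measure with $\varphi$ of class $C^1$, then
$$
W_2(\pi_1,\pi_0)^2\le2\,\mathrm{KL}(\pi_1\,\|\,\pi_0)\le\int|\nabla\varphi|^2\,d\pi_1 . \tag{5}
$$
The argument is in the spirit of the martingale proofs of these inequalities in [10].

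**Lemma 4.** *Let $\Xi$ be a standard Gaussian vector under $\mathbb P_0$, and let $d\mathbb P_1=e^{F(\Xi)}d\mathbb P_0$, where $F$ is $C^1$ and bounded with bounded gradient. Let $e_1,\dots,e_B$ be orthonormal and $y_i=\langle e_i,\Xi\rangle$, where $e_i$ is a measurable function of $y_{<i}=(y_1,\dots,y_{i-1})$. Let $K$ be the relative entropy of the law of $y=(y_1,\dots,y_B)$ under $\mathbb P_1$ with respect to its law under $\mathbb P_0$. Then*
$$
K\le\tfrac12\,\mathbb E_1\big|\mathbb E_1[\nabla F(\Xi)\mid y]\big|^2 . \tag{6}
$$
*Moreover, there are functions $g_i$ of $y_{\le i}$ such that, under $\mathbb P_1$, $g_i$ has law $\gamma$ given $y_{<i}$, and $\sum_i\mathbb E_1(y_i-g_i)^2\le2K$.*

*Proof.* By induction, under $\mathbb P_0$ the $y_i$ are independent with law $\gamma$, and the law of $\Xi$ given $y_{\le i}$ is
$$
\mathcal N\Big(\sum_{j\le i}y_je_j,\ I-\sum_{j\le i}e_je_j^{\mathsf T}\Big). \tag{7}
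$$
Put $Q_i=\mathbb E_0[e^F\mid y_{\le i}]$ and $V=\mathbb E_1[\nabla F\mid y]$. The vectors $e_1,\dots,e_i$ do not depend on $y_i$, so differentiating under the law (7) gives
$$
\partial_{y_i}\log Q_i=\big\langle e_i,\mathbb E_1[\nabla F\mid y_{\le i}]\big\rangle=\mathbb E_1\big[\langle e_i,V\rangle\mid y_{\le i}\big].
$$
Under $\mathbb P_1$, the law of $y_i$ given $y_{<i}$ is $(Q_i/Q_{i-1})\gamma$. Let $K_i$ be the mean of its relative entropy with respect to $\gamma$, so that $K=\sum_iK_i$. By (5) and Jensen's inequality, $K_i\le\frac12\mathbb E_1\langle e_i,V\rangle^2$. Bessel's inequality then gives (6).

Let $g_i$ be the image of $y_i$ under the increasing map that sends its conditional law to $\gamma$. This map realizes $W_2$, so (5) gives $\mathbb E_1(y_i-g_i)^2\le2K_i$. ∎

**The two walks.** We cut $\{1,\dots,n\}$ into consecutive windows $[t_i,t_{i+1})$ by setting
$$
t_1=1,\qquad d_i=\lceil\ell_{t_i}/2\rceil,\qquad t_{i+1}=t_i+d_i .
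$$
The last window ends exactly at $n$, because $\ell_k\le n-k+1$. For $k$ in window $i$ we have
$$
b_k\ge\ell_{t_i}-d_i\ge d_i-2,\qquad \ell_k\le d_i+2d_{i+1}, \tag{8}
$$
with $d_{i+1}=0$ for the last window. Put $r_i=\max(1,\lfloor d_i/3\rfloor)\ge d_i/5$ and $R=\sum_ir_i^2$. By (8),
$$
n\le L\le3\sum_id_i^2\le75R .
$$
Set $\eta_k=\varepsilon r_i/R$ if $t_i\le k<t_i+r_i$ for some $i$, and $\eta_k=0$ otherwise. Then
$$
\sum_k\eta_k=\varepsilon,\qquad \bar\eta:=\max_k\eta_k\le\varepsilon/\sqrt R\le\sqrt{75/n}. \tag{9}
$$
If $d_i\ge3$, then $d_i-2\ge r_i$, so Lemma 3 applies inside window $i$ with $r=r_i$. If $d_i\le2$, we simply use $\lambda_v\le1$. The windows are disjoint, so every tree of $B$ calls satisfies
$$
\sum_{v\in T}\eta_{|v|}^2\lambda_v^3\le240\,\varepsilon^2B/R^2 . \tag{10}
$$

As in lower bounds for deconvolution [5], we choose a perturbation that is hard to see through noise. Let $\omega=\pi/\alpha$ and
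$$
u(x,\lambda)=\tfrac32-2e^{\lambda\omega^2/2}\cos\omega x+\tfrac12e^{2\lambda\omega^2}\cos2\omega x,\qquad f=u(\cdot,1).
$$
The function $f$ is even and bounded, with bounded derivatives. For $\lambda\in[0,1]$, its mean under $\mathcal N(x,1-\lambda)$ is $u(x,\lambda)$. Moreover $u(x,0)=(1-\cos\omega x)^2$, which equals $4$ at $x=\alpha$ and vanishes to fourth order at $x=0$.

In particular $\gamma(f)=0$. The function $\beta=\partial_xu$ is Lipschitz in $x$, uniformly in $\lambda\in[0,1]$, and it satisfies $|\beta(x,\lambda)|\le C(|x|^3+\lambda|x|)$. Hence
$$
\beta(x,\lambda)^2\le C(x^6+\lambda^3). \tag{11}
$$

Let $\mathbb P_0$ correspond to the Gaussian walk, and $\mathbb P_1$ to the walk with
$$
\mu_k=e^{\eta_kf}\gamma\,/\,\gamma(e^{\eta_kf}).
$$
These laws are symmetric, so by (9) the second walk belongs to $\mathcal W$ for large $n$.

**The two probabilities differ.** Denote them by $p_0$ and $p_1$. Under $\mathbb P_0$, the law of $X_k$ given $Z_n$ is $\mathcal N(Z_n/n,1-1/n)$. Given $Z_n\ge\alpha n$, the ratio $Z_n/n$ tends to $\alpha$ in probability. Therefore
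$$
\mathbb E_0[f(X_k)\mid Z_n\ge\alpha n]=\mathbb E_0[u(Z_n/n,1/n)\mid Z_n\ge\alpha n]\longrightarrow4 .
$$
Also $\log\gamma(e^{\eta f})\le C\eta^2$. By Jensen's inequality and (9), for $n\ge n_0$,
$$
\log\frac{p_1}{p_0}\ge\sum_k\Big(\eta_k\,\mathbb E_0[f(X_k)\mid Z_n\ge\alpha n]-C\eta_k^2\Big)\ge3\varepsilon>\log\frac{1+\varepsilon}{1-\varepsilon}. \tag{12}
$$

**The two walks are hard to distinguish.** We condition on the internal randomness of the algorithm, which then becomes deterministic. We draw in advance $B$ increments and $B$ noises for each time $k$, and the $j$-th call at time $k$ uses the pair with index $v=(k,j)$. The vector $\Xi$ now has fixed dimension, and $T$ is a random set of indices.

Applying the Gram–Schmidt procedure to the successive readings puts us in the setting of Lemma 4, with
$$
F=\sum_v\eta_{|v|}f(X_v)+\text{const}.
$$
The vector $y$ is equivalent to the sequence of readings, and it determines $T$. Write $e_i(v)$ for the coordinate of $e_i$ on $X_v$. Then $\lambda_v=\sum_ie_i(v)^2$. We put
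$$
\hat X_v=\sum_ie_i(v)\,y_i,\qquad \tilde X_v=\sum_ie_i(v)\,g_i .
$$
These three quantities vanish for $v\notin T$.

Let $\pi_0$ and $\pi_1$ be the laws of $\Xi$ given $y$ under $\mathbb P_0$ and $\mathbb P_1$. Thus $\pi_0$ is given by (7) with $i=B$, and $\pi_1\propto e^F\pi_0$. Under both laws, the unused coordinates are independent of the others and keep their original laws. As $f'$ is odd, they contribute nothing to (6), and
$$
K\le\tfrac12\,\mathbb E_1\sum_{v\in T}\eta_{|v|}^2\ \pi_1\big(f'(X_v)\big)^2 . \tag{13}
$$
We estimate the right side in three steps.

First, $\pi_0(f'(X_v))=\beta(\hat X_v,\lambda_v)$. Apply (5) to the laws of the used coordinates, whose log-density ratio has squared gradient at most $C\bar\eta^2B$. Since $f'$ is Lipschitz, an optimal coupling gives
$$
\sum_{v\in T}\Big(\pi_1\big(f'(X_v)\big)-\beta(\hat X_v,\lambda_v)\Big)^2\le C\bar\eta^2B .
$$

Second, $\beta$ is Lipschitz and the $e_i$ are orthonormal, so Lemma 4 gives
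$$
\mathbb E_1\sum_v\big(\beta(\hat X_v,\lambda_v)-\beta(\tilde X_v,\lambda_v)\big)^2\le C\sum_i\mathbb E_1(y_i-g_i)^2\le CK .
$$

Third, under $\mathbb P_1$, the variable $\tilde X_v$ is the final value of a martingale with conditionally Gaussian increments, whose conditional variances sum to $\lambda_v$. Evaluated along such a martingale and its accumulated variance, the Hermite polynomial $x^6-15x^4\lambda+45x^2\lambda^2-15\lambda^3$ is again a martingale. Hence
$$
\mathbb E_1\tilde X_v^6\le15\,\mathbb E_1[\tilde X_v^4\lambda_v]+15\,\mathbb E_1\lambda_v^3 ,
$$
and Young's inequality gives $\mathbb E_1\tilde X_v^6\le C\,\mathbb E_1\lambda_v^3$. By (11), $\mathbb E_1\beta(\tilde X_v,\lambda_v)^2\le C\,\mathbb E_1\lambda_v^3$.

Inserting the three estimates into (13), we find
$$
K\le C\Big(\bar\eta^4B+\bar\eta^2K+\mathbb E_1\sum_{v\in T}\eta_{|v|}^2\lambda_v^3\Big).
$$
Here $K$ is finite because $F$ is bounded, and $C\bar\eta^2\le1/2$ for $n\ge n_0$. By (9) and (10),
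$$
K\le C\varepsilon^2B/R^2\le C\varepsilon^2B/L^2 . \tag{14}
$$
Averaging over the internal randomness gives the same bound for randomized algorithms.

**Conclusion.** The Bretagnolle–Huber inequality [14, Lemma 2.6] states that the two error probabilities of any test between $\mathbb P_0$ and $\mathbb P_1$ sum to at least $e^{-K}/2$. By (12), an estimator with relative error at most $\varepsilon$ identifies the walk. Hence $2\delta\ge e^{-K}/2$, so that
$$
K\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta .
$$
Together with (14), this proves the lower bound. ∎

### 3.2 Proof of the upper bound

**Tilted laws.** Let $\Lambda_k(t)=\log\mathbb E\,e^{tX_k}$. The tilted law $e^{tx-\Lambda_k(t)}\mu_k(dx)$ has a density within a factor four of that of $\mathcal N(t,1)$. Its variance $\Lambda_k''(t)$ therefore lies in $[1/4,4]$. Hence the root $\theta_*$ of $\sum_k\Lambda_k'(t)=\alpha n$ lies in $J=[\alpha/4,4\alpha]$.

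Fix $\theta\in J$, and let $\tilde{\mathbb P}$ be the law of the walk tilted by $\theta$. Define
$$
x_k=\alpha n-\sum_{j>k}\Lambda_j'(\theta),\qquad D_k=Z_k-x_k,\qquad A_k=\exp\Big(\theta(Z_k-\alpha n)+\sum_{j>k}\Lambda_j(\theta)\Big).
$$
Then $A_k/A_0$ is the density process of $\tilde{\mathbb P}$, the increments of $D_k$ are centered under $\tilde{\mathbb P}$, and $D_n=Z_n-\alpha n$. We use the Cauchy kernels $\rho_\tau(x)=\sqrt\tau/(\tau+x^2)$, which satisfy
$$
\rho_\tau(x+y)\le2(1+y^2/\tau)\,\rho_\tau(x),\qquad \rho_\tau\le2\rho_{\tau'}\quad\text{if }\tfrac12\le\tau'/\tau\le2. \tag{15}
$$

We need two estimates. Both use the fact that each tilted law is a mixture of $\mathcal N(\theta,1)$, with weight $1/4$, and of a law with bounded density.

*(a) Under $\tilde{\mathbb P}$, a sum of $j\ge1$ increments of $D$ has density at most $C\rho_j$.*

Let $S$ be the number of summands drawn from the Gaussian component. Given the components, the density is at most $C(1+S)^{-1/2}$. Since $S$ is binomial, $\mathbb E(1+S)^{-1}\le4/(j+1)$, so the density is at most $C/\sqrt j$.

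For $j\ge2$, split the sum into two halves. If the sum equals $x$, one half has modulus at least $|x|/2$. Chebyshev's inequality for that half and the uniform bound for the other give the bound $Cj^{-1/2}\min(1,j/x^2)\le C\rho_j(x)$. The case $j=1$ follows from the comparison with the Gaussian density.

*(b) If $|\theta-\theta_*|\le C_0/\sqrt n$ and $n\ge48$, then $p\ge cA_0/\sqrt n$, where $c$ also depends on $C_0$.*

We have $|D_0|\le4C_0\sqrt n$. Given the components and the non-Gaussian summands, $D_n$ is Gaussian with variance $S$. Its conditional mean has expectation $D_0$ and variance at most $4n$. By Chebyshev's inequality, with probability at least $1/2$ we have $S\ge n/8$ and this mean is within $4\sqrt n$ of $D_0$. Hence
$$
p=A_0\,\tilde{\mathbb E}\big[e^{-\theta D_n}\mathbf 1\{D_n\ge0\}\big]\ge A_0e^{-\theta}\,\tilde{\mathbb P}(0\le D_n\le1)\ge cA_0/\sqrt n .
$$

Now put $\tau_k=n-k+1$ and $\bar h_k=A_k\,\rho_{\tau_k}(D_k)$. The scale parameters of Cauchy laws add under convolution, so (a) and (15) give
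$$
\mathbb E[\bar h_t\mid\mathbf Z_s]=A_s\,\tilde{\mathbb E}[\rho_{\tau_t}(D_t)\mid\mathbf Z_s]\le C\bar h_s,\qquad s\le t. \tag{16}
$$
Since $e^{\theta x}/(1+x^2)\ge c$ for $x\ge0$, we have $h\le C\bar h_n$, and hence $h_k\le C\bar h_k$. By (15) we also have $\bar h_t\le Ce^{\theta X_t}(1+X_t^2)\bar h_{t-1}$, so that
$$
\mathbb E[\bar h_t^2\mid\mathbf Z_{t-1}]\le C\bar h_{t-1}^2 . \tag{17}
$$

**Forecasts.** We locate a state by pilot runs, as in [9, 11]. For a state at time $1\le k<n$, choose $j>k$ with $\ell_{k+1}=j-k+b_j$. Put $d=j-k$ and $d'=\max(1,\lceil b_j^2/d\rceil)$. Run $d$ independent continuations up to time $j-1$, and make $d'$ calls from the end of each. The *forecast* $m_k$ is the average of these last $dd'$ readings. It costs
$$
d(d-1)+dd'\le d^2+b_j^2\le\ell_{k+1}^2
$$
calls. We set $m_0=0$ and $m_n=Z_n$.

We have $m_k=Z_k+\zeta_k$, where $\zeta_k$ is centered and independent of the trajectory and of all other forecasts. The second derivative of $\log\mathbb E\,e^{t\zeta_k}$ is at most
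$$
\frac{4(d-1)}d+\frac{4+b_j^2}{dd'}\le5 . \tag{18}
$$

**The potential functions.** Each new particle receives its own forecast, which we regard as part of $\mathbf Z_k$. Given $\theta\in J$ and numbers $\hat x_k$, we use
$$
\psi_k=e^{\theta m_k}\,\rho_{\tau_k}(m_k-\hat x_k). \tag{19}
$$
Like the optimal potentials of [2], these functions depend on time and concentrate the particles near the target. Their polynomial tails make them tolerant to errors in $\hat x_k$.

Let $\Delta_k=\hat x_k-x_k$. After multiplying $\psi_k$ by a constant, (15) gives $\bar h_k/U_k\le\psi_k\le U_k\bar h_k$, where
$$
U_k=4e^{\theta|\zeta_k|}(1+\zeta_k^2)(1+\Delta_k^2/\tau_k).
$$
By (18), $\mathbb E\,U_k\le C(1+\Delta_k^2/\tau_k)$. For $s<t-1$, the independence of $\zeta_{t-1}$, together with (16) and (17), shows that both $\mathbb E[\psi_{t-1}\mid\mathbf Z_s]$ and $\mathbb E[\bar h_t^2/\psi_{t-1}\mid\mathbf Z_s]$ are at most $C\,\mathbb E[U_{t-1}]\,\bar h_s$. For $s=t-1$, the function $\psi_{t-1}$ cancels in (1), and (17) applies. Thus (1) holds with
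$$
H_k=C\bar h_k,\qquad \kappa_t=C(1+\Delta_{t-1}^2/\tau_{t-1})^2 . \tag{20}
$$
Moreover $H_0\le CA_0/\sqrt n$. By (b), $H_0\le Cp$ whenever $|\theta-\theta_*|\le C_0/\sqrt n$.

**Tuning.** It remains to learn $\theta$ and the $x_k$. A *tuning run* does the following, independently for each $k$, with $q_k=\lceil(L/\ell_{k+1})^{1/2}\rceil$.

1. Simulate a trajectory up to time $k-1$ and compute one forecast there.
2. Make $q_k$ calls from this state, and locate each child by the average of $q_k$ forecasts.
3. Subtract the forecast of the parent to get numbers $Y_1,\dots,Y_{q_k}$, and set
$$
\hat\Lambda_k'(t)=\frac{\sum_iY_ie^{tY_i}}{\sum_ie^{tY_i}} .
$$

This function is continuous and nondecreasing. A tuning run costs at most
$$
\sum_k\big(n+\ell_k^2+q_k+q_k^2\ell_{k+1}^2\big)\le CL^2
$$
calls.

Fix $t\in J$. The error of the parent's forecast only adds to $\hat\Lambda'_k(t)$ a centered term with bounded fourth moment, so we may set it aside. The $Y_i$ are then independent copies of $X_k$ plus an average of $q_k$ forecast errors. By (18), their tilted mean $\nu=\mathbb E[Ye^{tY}]/\mathbb E[e^{tY}]$ is within $5t/q_k$ of $\Lambda_k'(t)$.

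Let $\bar w$ and $\bar z$ be the sample means of $w_i=e^{tY_i}/\mathbb E\,e^{tY}$ and of $w_i(Y_i-\nu)$. Then
$$
\hat\Lambda_k'(t)-\nu=\bar z/\bar w=\bar z+\bar z(1-\bar w)/\bar w .
$$
Here $\bar z$ and $1-\bar w$ are centered, with $L^8$ norms at most $C/\sqrt{q_k}$. By convexity, $\|1/\bar w\|_8\le\|1/w_1\|_8\le C$. By Hölder's inequality, $\hat\Lambda_k'(t)$ has a bounded fourth moment and a bias at most $C/q_k$.

By the Cauchy–Schwarz inequality, $\sum_{j>k}1/q_j\le\sqrt{n-k}$. Using independence over $j$, we obtain
$$
\Big\|\sum_{j>k}\big(\hat\Lambda_j'(t)-\Lambda_j'(t)\big)\Big\|_4\le C\sqrt{n-k}. \tag{21}
$$

**The complete algorithm.** From a first tuning run, let $\theta$ be the smallest $t\in J$ with $\sum_k\hat\Lambda_k'(t)\ge\alpha n$, or $4\alpha$ if there is none. Recall that $\sum_k\Lambda_k''\ge n/4$. Monotonicity and (21), applied at those of the points $\theta_*\pm C_0/\sqrt n$ that lie in $J$, give
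$$
\mathbb P\big(|\theta-\theta_*|>C_0/\sqrt n\big)\le1/12
$$
for a large enough $C_0$ depending only on $\alpha$.

From a second, independent tuning run, set $\hat x_k=\alpha n-\sum_{j>k}\hat\Lambda_j'(\theta)$. By (20) and (21), $\mathbb E\,\kappa_t\le C$. Finally, run the IPS algorithm with the potentials (19) and
$$
N_k=\big\lceil C_1L/(\varepsilon^2\ell_{k+1})\big\rceil ,\qquad C_1\ge1 .
$$
This costs at most $\sum_kN_k(1+\ell_{k+1}^2)\le4C_1L^2/\varepsilon^2$ calls, and $\sum_k1/N_k\le\varepsilon^2/C_1$.

By Markov's inequality, $\sum_t\kappa_t/N_t\le C\varepsilon^2/C_1$ with probability at least $11/12$. When this holds and $|\theta-\theta_*|\le C_0/\sqrt n$, Lemma 1 bounds the conditional variance of $\hat p$ by $\varepsilon^2p^2/12$, provided $C_1$ is large enough. The estimator is unbiased given the tuning runs. By Chebyshev's inequality, $|\hat p-p|\le\varepsilon p$ with probability at least $3/4$.

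By Hoeffding's inequality, a median of $\lceil8\log(1/\delta)\rceil$ independent copies fails with probability at most $\delta$. This completes the proof of Theorem 2. ∎

## 4 Illustrations

### 4.1 First example

The table gives the optimal cost for several profiles, without the factor $\varepsilon^{-2}\log(1/\delta)$. The horizons are computed directly from their definition.

| Readings | Order of $L$ | Order of the cost |
|---|---|---|
| Exact at every step | $n$ | $n^2$ |
| Exact, except for $g$ consecutive steps with no reading | $n+g^2$ | $n^2+g^4$ |
| Noise $b\in[1,n]$ at all times $k<n$ | $nb$ | $n^2b^2$ |
| Exact at the multiples of a divisor $d$ of $n$, none otherwise | $nd$ | $n^2d^2$ |
| Noise $b_k=(n-k)^s$, with $0<s\le1$ | $n^{1+s}$ | $n^{2+2s}$ |
| Final output only | $n^2$ | $n^4$ |

The first line is the setting of [2]. There we may take $\theta=\theta_*$ and $\zeta_k=\Delta_k=0$. Inequality (1) with $s=0$ then bounds each term of the asymptotic variance formula of [2] by $Cp^2$. The optimal asymptotic variance is therefore $O(np^2)$, at $n$ calls per particle. Theorem 2 shows that no non-intrusive algorithm improves on the resulting order $n^2$, and that this order is reached without knowing the laws $\mu_k$.

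In general the cost is larger by the factor $(L/n)^2$. Since $\log(1/p)$ is of order $n$, this factor is of order $\log^2(1/p)$ in the last line.

### 4.2 Second example

The error of a reaction coordinate may be persistent, for instance when it ignores one source of randomness. Let the increments be $O_k+X_k$, where the $X_k$ are as before. The $O_k$ are independent $\mathcal N(0,\sigma^2)$ variables, displayed exactly. Apart from them, only $Z_n$ is read. The coordinate $\sum_{j\le k}O_j$ explains the fraction $\sigma^2/(1+\sigma^2)$ of the variance of the Gaussian walk.

*For every fixed $\sigma$, however large, the optimal cost is of order $n^4\varepsilon^{-2}\log(1/\delta)$, with constants and $n_0$ depending on $\alpha$ and $\sigma$.*

For the upper bound, ignore the $O_k$ and divide the walk by $\sqrt{1+\sigma^2}$, which puts it in $\mathcal W$.

For the lower bound, the $O_k$ can be subtracted from the readings and treated as internal randomness, so (14) still holds. Under $\mathbb P_0$, the law of $X_k$ given $Z_n$ is now $\mathcal N(Z_n/n',1-1/n')$, where $n'=n(1+\sigma^2)$. Hence (12) holds with $\omega=\pi(1+\sigma^2)/\alpha$.

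### 4.3 Third example

The lower bound does not require the state to be concealed. Let $Z_k$ be a walk in $\mathbb R^d$, all of whose coordinates are displayed. Its increments are $X_k\mathbf w$ plus an independent standard Gaussian vector in $\mathbf w^\perp$, where $\mathbf w$ is an unknown unit vector. At time $n$ the code also returns the output $\langle\mathbf w,Z_n\rangle$, and $p$ is the probability that this output exceeds $\alpha n$.

*If $d$ is large enough in terms of $\alpha$, $n$, $\varepsilon$ and $\delta$, the optimal cost is again of order $n^4\varepsilon^{-2}\log(1/\delta)$.*

The upper bound follows by ignoring the states. For the lower bound, fix $B$ and draw $\mathbf w$ uniformly on the sphere. Let $\mathbf A$ be the $nB\times d$ matrix of the increments drawn in advance, so that the scalar increments form the vector $X=\mathbf A\mathbf w$.

Under $\mathbb P_0$, the matrix $\mathbf A$ is standard Gaussian and independent of $\mathbf w$. Given $\mathbf A$, the vector $X$ has the law of
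$$
(\mathbf A\mathbf A^{\mathsf T}/d)^{1/2}\,\sqrt d\,(w_1,\dots,w_{nB})^{\mathsf T}.
$$
As $d\to\infty$, the matrix factor tends to the identity in probability. The vector $\sqrt d\,(w_1,\dots,w_{nB})$ tends in total variation to a standard Gaussian vector [4]. The law of $(\mathbf A,X)$ is thus within $o(1)$, in total variation, of a law under which $\mathbf A$ is standard Gaussian and independent of $X$. The same holds under $\mathbb P_1$, whose density with respect to $\mathbb P_0$ is a bounded function of $X$.

Up to an error $o(1)$, the displayed states therefore act as internal randomness. By (14), the two error probabilities of any test sum to at least $\frac12\exp(-C\varepsilon^2B/n^4)-o(1)$, and the lower bound follows from (12).

## 5 Discussion and conclusion

For the random walks considered here, adaptivity can replace one of the two kinds of knowledge behind the optimal potentials of [2]. Not knowing the dynamics costs only a constant factor. Not being able to read the state costs the square of the mean horizon, and no scheme of restarts avoids this.

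The same conclusion applies to the multifidelity approach. The two walks of the lower bound are known to the algorithm, and their path laws have a density ratio within $e^{\pm C\varepsilon}$. A low-fidelity model that reproduces the law of the system, even this accurately, therefore does not reduce the order of the worst-case cost. It helps when it can be applied to the states of the high-fidelity code and thereby lowers the noise levels $b_k$.

The proof also gives design rules. A forecast needs to be accurate only to the scale of one increment. The sample size at each step should be inversely proportional to the square root of the cost of a forecast.

The lower bound applies to any class of models that contains the two walks. The matching upper bound is proved only for independent increments. Both bounds assume a fixed $\alpha$, so they do not cover the diffusion limit, in which the tilt per step tends to zero. They also assume that every call uses fresh randomness, which excludes common random numbers. We have not tried to optimize the constants.
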